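# Random inhomogeneous allocation for piecewise constant mean-approximation with unknown smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a noisy function on $[0,1]^d$ with equal precision everywhere, one normally spreads the samples in proportion to the noise variance, hence evenly when the noise is constant. We ask whether this is optimal when the Hölder exponent $\alpha$ is unknown, and show that it is not. An uneven allocation, drawn at random before any data is seen, reaches with $n$ samples the worst-case loss for which the best proportional strategy needs asymptotically $(2+\frac d{2\alpha})n$ samples. It does so for all $\alpha$ at once. We prove that this factor is exactly optimal, among batch strategies and among fully online strategies, by finding the exact minimax constant in both cases. The batch constant is strictly below the sharp adaptive constant of Lepski and Spokoiny. Moreover, the unevenness is forced: when any optimal strategy is run on pure noise, the normalized number of samples in a typical cell converges in law to an explicit rescaled Beta variable.

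## 1 Setting and Previous work

Let $\mathcal X=[0,1]^d$. A learner may query an unknown function $f:\mathcal X\to\mathbb R$ at $n$ points, and wants the expected error to be small at every location. Maillard and Carpentier [2012] study this task for histograms tuned to a known smoothness. On a flat function, their oracle gives each cell a share of the budget proportional to its noise variance. Our question is whether a learner who does *not* know the smoothness should still sample in this way.

**Observed process** A query at $x$ returns $Y=f(x)+\sigma(x)\zeta$, where $\zeta$ is a fresh standard Gaussian variable. The function $\sigma$ is known, continuous and positive, and we rescale so that $\int_{\mathcal X}\sigma^2=1$. The case $\sigma\equiv1$ already contains the whole phenomenon. For $0<\alpha\le1$, let $\mathcal H(\alpha,L)$ be the set of functions with $|f(x)-f(y)|\le L\|x-y\|^\alpha$ in Euclidean norm. We write
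$$\rho=\rho(\alpha)\stackrel{\rm def}=\frac{2\alpha}{2\alpha+d},\qquad G_\rho\stackrel{\rm def}=1+\frac1\rho=2+\frac d{2\alpha}.$$

**Strategies** For each $n$, a strategy $\mathcal A$ chooses $X_1,\dots,X_n$ and outputs an estimate $\hat f_n$. It is *online* if $X_t$ may depend on a random seed and on past observations, and *batch* if $X_t$ depends on the seed only. Our estimates are piecewise constant, while our lower bounds allow any estimate.

**Partition** The partition of level $j$ consists of the $2^{jd}$ dyadic cubes of side $2^{-j}$. Let
$$j_n(r)\stackrel{\rm def}=\Big\lfloor\frac{1-r}d\log_2n\Big\rfloor .$$
Level $j_n(\rho)$ has of order $n^{d/(2\alpha+d)}$ cells, the minimax-optimal number for $\mathcal H(\alpha,L)$.

**Allocation** Run the strategy on $f=0$, and let $T_n(Q)$ be the number of samples in a cell $Q$. Draw an independent point $Z$ with density $\sigma^2$. The *relative allocation* at level $j$ is
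$$M_j\stackrel{\rm def}=\frac{T_n(Q)}{n\int_Q\sigma^2},\qquad\text{where $Q$ is the cell of level $j$ containing $Z$.}$$
It has mean one. A strategy is *proportional* if $M_{j_n(r)}\to1$ in probability for every $r\in(0,1)$. Examples are independent sampling from the density $\sigma^2$ and, for constant noise, the regular grid.

**Loss** Since the partition is not fixed beforehand, we use the small-cell limit of the criterion of Maillard and Carpentier,
$$\mathcal L_n(\mathcal A,f)\stackrel{\rm def}=\sup_{x\in\mathcal X}\mathbb E\big[(f(x)-\hat f_n(x))^2\big].$$
The expectation includes the seed.

**Unknown smoothness** Fix $\kappa\in(0,1)$ and let $\Theta_\kappa=\{\alpha\in(0,1]:\rho(\alpha)<\kappa\}$. A strategy is *$\kappa$-adaptive* if $\mathcal L_n(\mathcal A,0)\le n^{-\kappa+o(1)}$. This is a minimal requirement: a strategy that is minimax up to logarithms for some exponent $\bar\alpha$ is $\rho(\bar\alpha)$-adaptive. For $\alpha\in\Theta_\kappa$ we set
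$$\Psi_n(\alpha,L)\stackrel{\rm def}=\Big(\frac{2\lambda_n}{c_{\alpha,L}\,n}\Big)^{\rho},\qquad \lambda_n\stackrel{\rm def}=\begin{cases}(\kappa-\rho)\log n&\text{(batch)},\\ \log\log n&\text{(online)},\end{cases}$$
where $c_{\alpha,L}=\frac{2\alpha^2\omega_d}{(d+\alpha)(d+2\alpha)}L^{-d/\alpha}$ and $\omega_d$ is the volume of the unit ball. Our goal is to minimize, for all $(\alpha,L)$ together, the normalized worst-case loss
$$\Gamma_n(\alpha,L)\stackrel{\rm def}=\sup_{f\in\mathcal H(\alpha,L)}\frac{\mathcal L_n(\mathcal A,f)}{\Psi_n(\alpha,L)}.$$

### Previous work

In the *batch setting*, pointwise adaptation costs a logarithm (Lepski [1990], Brown and Low [1996]). Lepski and Spokoiny [1997] found the sharp constant for Hölder classes in one-dimensional white noise; see also Klemelä and Tsybakov [2001]. In our notation it corresponds to $\Gamma_n\to1$. The extremal functions are the cones of Korostelev [1993]. Sharp constants are also known for a given design density in sup norm (Gaïffas [2007]), and for an optimized density under integrated loss (Efromovich [2008]). In all these works the limiting sampling density is deterministic. Randomized designs have been used against misspecification of parametric models (Wu [1981], Azriel [2021], Waite and Woods [2022]), but we know of no use of them against the cost of adaptation.

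In the *online setting*, proportional allocation is the target of Antos et al. [2010]. Maillard and Carpentier [2012] extend their approach to the cells of a partition, and list the knowledge of $\alpha$ as a limitation. Online sampling does not improve the polynomial rate on Hölder classes (Castro et al. [2005], Bull [2013]). The order $\log\log n$ above combines two existing ideas: re-measuring suspicious locations (Haupt et al. [2011]), and the cost of testing at $\log n$ scales (Spokoiny [1996], Armstrong [2015]). Our online lower bound adapts the second-moment argument of the last two papers. The contributions we claim are the gain from random allocation, the exact constants, and the characterization of optimal allocations.

**Outline** Section 2 explains the gain and builds the allocation. Section 3 describes the algorithm. Section 4 states and discusses the main results, which are proved in the appendices.

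## 2 The loss: study and optimal allocations

### 2.1 Some intuition on the role of the allocation

This subsection is heuristic. For a fixed histogram, a cell with $T$ samples contributes a variance of order $1/T$. This is convex in $T$, so randomizing $T$ only hurts.

An adaptive learner is in a different position. To remain accurate on $f=0$, it must ignore a bump unless the evidence for it, that is, the sum of the squared signal-to-noise ratios of the samples, exceeds about $2\lambda_n$. Above this level it can refine the partition. Its error is then much smaller than the bump, because $\lambda_n\to\infty$. The error is thus all or nothing.

The least visible Hölder bump of height $a$ is the cone
$$g_a(x)=(a-L\|x\|^\alpha)_+,\qquad\text{with}\qquad\int_{\mathbb R^d}g_a^2=c_{\alpha,L}\,a^{2/\rho}.\tag{1}$$
Where the relative allocation is $W$, the evidence for this cone is $nWc_{\alpha,L}a^{2/\rho}$. A cone with $a^2=s^{-\rho}\Psi_n$ is therefore missed when $W\le s$, which suggests
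$$\Gamma_n\approx\sup_{s>0}s^{-\rho}\,\mathbb P(W\le s).$$
If $W\equiv1$, the worst bump sits just below the detection level. If $W$ is random, no single height can do so.

### 2.2 Oracle law and cascade allocation

Let $U$ be uniform on $[0,1]$. For $0<r\le1$, the variable
$$W_r\stackrel{\rm def}=G_r\,U^{1/r}$$
has mean one and distribution function $(s/G_r)^r$ on $[0,G_r]$. As usual for an optimal mixed strategy, it makes the opponent indifferent.

**Lemma 1** *If $W\ge0$ and $\mathbb EW\le1$, then $\sup_{s>0}s^{-\rho}\mathbb P(W\le s)\ge G_\rho^{-\rho}$, with equality if and only if $W$ has the law of $W_\rho$.*

This law depends on the unknown $\alpha$. However, different exponents are decided at different levels, so we only need the law $W_r$ at level $j_n(r)$. As the level increases, relative allocations form a martingale. The laws $W_r$, with $r$ decreasing, are precisely the marginals of a product of independent mean-one factors. Up to a logarithm, this is the self-decomposability of the exponential law (Gaver and Lewis [1980]). We use a discrete version.

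**Lemma 2** *Let $\epsilon=1/q$ for an integer $q\ge4$, and let $r_l=1-l\epsilon$ for $0\le l\le q-2$. There are an integer $b$ and positive $1$-periodic functions $\phi_0,\dots,\phi_{q-2}$, of mean one and constant on dyadic intervals of length $2^{-b}$, with the following property. For independent uniform $U_i$, all $l$ and all $s>0$,*
$$\mathbb P\Big(\prod_{i\le l}\phi_i(U_i)\le s\Big)\le\Big(\frac{(1+\epsilon)s}{G_{r_l}}\Big)^{r_l}.$$

Draw independently a shift $S$, uniform on $[0,1)^d$, and an integer $\Delta$, uniform between $\lceil\sqrt{\log n}\rceil$ and $2\lceil\sqrt{\log n}\rceil$. We will sample with density $w\sigma^2$, where
$$w(x)\stackrel{\rm def}=\prod_{l=0}^{q-2}\phi_l\big(2^{J_l}(x_1-S_1)\big),\qquad J_l\stackrel{\rm def}=j_n(r_l)+\Delta.\tag{2}$$
This is a finite multiplicative cascade, in the spirit of Kahane and Peyrière [1976]. Factor $l$ depends only on the binary digits $J_l+1,\dots,J_l+b$ of $x_1-S_1$ modulo one. For large $n$ these blocks of digits are disjoint. The function $w$ is bounded above and below by positive constants depending only on $\epsilon$.

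## 3 Batch and online algorithms for cascade allocation

### 3.1 Conventions

The algorithm has parameters $\epsilon=1/q\le\kappa/4$ and an integer $k\ge1$. We take $n$ large and allow $(1+3\epsilon)n$ queries. The budget is rescaled in Appendix E.

We extend $f$ and $\sigma$ to $\mathbb R^d$ by composing with the Euclidean projection onto $\mathcal X$, and answer a query outside $\mathcal X$ at its projection. This preserves the Hölder condition. In this section and in Appendices B and C, cells are the dyadic cubes of $\mathbb R^d$ *shifted by $S$*, and $Q_j(x)$ is the cell of level $j$ containing $x$.

The *tested levels* run from $j_-=j_n(\kappa)$ to $j_+=j_n(2\epsilon)$. Cells of level $j_n(\epsilon)$ are called *atoms*. We work inside $\mathcal X^+$, the union of the cells of level $j_-$ that meet $\mathcal X$, and write $\mu(dx)=n\,w(x)\,dx$.

### 3.2 Empirical estimation of the variation on each cell

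To *scan* a set at intensity $t$, we query the center $x_R$ of each of its atoms $R$ exactly $\lceil t\mu(R)\sigma^2(x_R)\rceil$ times and record the average $Y_R$. For a cell $Q$, define
$$\hat m_Q=\sum_{R\subset Q}\frac{\mu(R)}{\mu(Q)}Y_R,\qquad \hat D_Q^2=\sum_{Q'}\mu(Q')\,(\hat m_{Q'}-\hat m_Q)^2,$$
where $Q'$ ranges over the $K=2^{2kd}$ sub-cells lying $2k$ levels below $Q$. This is a weighted form of the sub-region variance estimator of Maillard and Carpentier. We write $m_Q$ and $D_Q$ for the same quantities with $f(x_R)$ in place of $Y_R$.

**Lemma 3** *Given $(S,\Delta)$, a scan at intensity $t$ satisfies $\mathbb V[\hat m_Q]\le1/(t\mu(Q))$ and, for all $u\ge0$,*
$$\mathbb P\big(|\hat D_Q-D_Q|\ge u\big)\le(1+1/\epsilon)^{K/2}\exp\Big(-\frac{tu^2}{2(1+\epsilon)}\Big).$$

### 3.3 The random cascade allocation algorithm (RCA)

Set $\tau_j^2=2(j-j_-)d\log2$ in the batch case and $\tau_j^2=2\log\log n$ in the online case. Let $\ell_n=\lceil\frac1{2d}\log_2\log\log n\rceil$.

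---

**Algorithm 1** RCA

1. **Allocation.** Draw $S$, $\Delta$ and an independent $\ell$, uniform on $\{1,\dots,\ell_n\}$. Form $w$ by (2).
2. **Screening.** Scan $\mathcal X^+$ at intensity $1$. *Flag* each cell $Q$ of a tested level $j$ such that $\hat D_Q\ge(1+2\epsilon)\tau_j$.
3. **Marking.**
   - *Batch.* Mark the flagged cells.
   - *Online.* Give each tested level $j$ a budget of $\epsilon n/(j_+-j_-+1)$ queries, and treat its flagged cells in turn. Rescan the current cell at intensities $2,4,8,\dots$, and move on as soon as a rescan gives $\hat D_Q<\tau_j$. If a required rescan would exceed the budget, stop and mark *all* cells of level $j$. If this never happens, mark none.
4. **Resolution.** Let $\hat\jmath(x)$ be the largest $j$ such that $Q_j(x)$ is marked, or $j_-$ if there is none.
5. **Output.** Scan $\mathcal X^+$ afresh at intensity $\epsilon$. From this scan, return $\hat f_n(x)=\hat m_{Q_{\hat\jmath(x)+\ell}(x)}$.

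---

In the batch version, no query depends on an observation. The two versions are analyzed together through the following property.

**Proposition 1** *There is a constant $C_k$, independent of $n$ and $f$, such that the following holds for large $n$, given $(S,\Delta)$, at every tested level $j$.*

*(a) A cell $Q$ is unmarked with probability at most $C_k\exp\big(-\frac14(D_Q-(1+2\epsilon)\tau_j)_+^2\big)$.*

*(b) If all cells of level $j$ satisfy $D_Q\le\epsilon\tau_j$, then each is marked with probability at most $C_k2^{-(j-j_-)d}$.*

## 4 Performance of the cascade allocation and discussion

**Theorem 1 (Main result)** *Fix $\kappa\in(0,1)$. Consider either batch or online strategies, with the corresponding $\lambda_n$.*

*(i) With slowly varying parameters, RCA is $\kappa$-adaptive, and for every compact $\mathcal C\subset\Theta_\kappa\times(0,\infty)$,*
$$\limsup_{n\to\infty}\ \sup_{(\alpha,L)\in\mathcal C}G_\rho^{\,\rho}\,\Gamma_n(\alpha,L)\le1.$$

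*(ii) For every $\kappa$-adaptive strategy, every $L>0$ and every interval $I\subset\Theta_\kappa$ of positive length,*
$$\liminf_{n\to\infty}\ \sup_{\alpha\in I}G_\rho^{\,\rho}\,\Gamma_n(\alpha,L)\ge1.$$

*(iii) Among proportional strategies, (i) and (ii) hold with $G_\rho$ replaced by $1$, the optimum being attained by RCA with $w\equiv1$. Likewise, a $\kappa$-adaptive batch strategy with deterministic query points satisfies $\liminf_n\Gamma_n(\alpha,L)\ge1$ for all $\alpha\in\Theta_\kappa$ and $L>0$.*

**Theorem 2 (The law of an optimal allocation is forced)** *Suppose that a $\kappa$-adaptive batch or online strategy satisfies $\limsup_n\sup_{\alpha\in I}G_\rho^{\,\rho}\Gamma_n(\alpha,L)\le1$ for some $L$ and some interval $I\subset\Theta_\kappa$. Then, for every $\alpha$ in the interior of $I$,*
$$M_{j_n(\rho)}\ \longrightarrow\ \Big(2+\frac d{2\alpha}\Big)\,U^{1+\frac d{2\alpha}}\qquad\text{in law}.$$

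**Exact efficiency of proportional allocation** Since $G_\rho^{-\rho}\Psi_n\sim\Psi_{G_\rho n}$, the best proportional strategy needs $2+\frac d{2\alpha}$ times as many samples as RCA. This factor is at least $5/2$ and grows with the dimension. It is the same with and without feedback: online sampling changes $\lambda_n$, but it does not replace randomization. In terms of loss, the ratio is $G_\rho^{-\rho}\in(\frac12,1)$. For $d=1$ and $\alpha=\frac12$, the optimal relative allocation is $3U^2$. It saves two thirds of the samples, or about $42\%$ of the loss.

**Distortion is necessary** The guarantee of Maillard and Carpentier degrades with the distortion factor, the ratio of the largest to the smallest cell allocation. The limit law in Theorem 2 charges every neighborhood of zero. Hence, with unknown smoothness, no optimal strategy has bounded distortion, even for a constant function in constant noise.

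**Limitations** The results are asymptotic, and the error terms in the proofs vanish very slowly. The gain is in expectation over the seed, for a function fixed before the seed is drawn. Part (ii) concerns intervals of exponents, however short, and does not exclude an improvement at isolated exponents. We assume $\alpha\le1$ and Gaussian noise of known variance, whereas Maillard and Carpentier learn the variance.

**Conclusion and future work** Under unknown smoothness, the best way to obtain equal precision everywhere is to sample unequally, with one prescribed law at each scale. A single cascade realizes all these laws. The argument of Section 2.1 suggests the same factor for $\alpha>1$ with piecewise polynomials. We leave this open.

## References

- A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoret. Comput. Sci.*, 411, 2010.
- T. Armstrong. Adaptive testing on a regression function at a point. *Ann. Statist.*, 43, 2015.
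- D. Azriel. Optimal minimax random designs for weighted least squares estimators. arXiv:2112.14178, 2021.
- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 1996.
- A. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 41, 2013.
- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
- S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, 35, 2008.
- S. Gaïffas. Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77, 2007.
- D. Gaver and P. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.*, 12, 1980.
- J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57, 2011.
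- J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22, 1976.
- J. Klemelä and A. Tsybakov. Sharp adaptive estimation of linear functionals. *Ann. Statist.*, 29, 2001.
- A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38, 1993.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.
- O. Lepski and V. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, 25, 1997.
- O.-A. Maillard and A. Carpentier. Online allocation and homogeneous partitioning for piecewise constant mean-approximation. hal-00742893, 2012.
- V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24, 1996.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
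- T. Waite and D. Woods. Minimax efficient random experimental design strategies with application to model-robust design for prediction. *J. Amer. Statist. Assoc.*, 117, 2022.
- C.-F. Wu. On the robustness and efficiency of some randomized designs. *Ann. Statist.*, 9, 1981.

## A Preliminary Results

**Proof of Lemma 1** For $\beta>0$,
$$\int_0^\infty\big(1-\beta(s/G_\rho)^\rho\big)_+\,ds=\beta^{-1/\rho}.\tag{3}$$
If $\mathbb P(W\le s)\le\beta(s/G_\rho)^\rho$ for all $s$, then $1\ge\mathbb EW\ge\beta^{-1/\rho}$, so $\beta\ge1$. When $\beta=1$, equality forces $W$ and $W_\rho$ to have the same distribution function. Conversely, $W_\rho$ attains the bound. □

**Proof of Lemma 2** On $[0,1]$, let $\phi_0^*(u)=2u$ and, for $l\ge1$,
$$\phi_l^*(u)=\frac{G_{r_l}}{G_{r_{l-1}}}\min\{1,\,u\,r_{l-1}/\epsilon\}^{1/r_l}.$$
For uniform $u$, the minimum equals $1$ with probability $r_l/r_{l-1}$ and is uniform otherwise. Hence, for $t\ge0$,
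$$\mathbb E\,\phi_l^*(U)^t=\Big(\frac{G_{r_l}}{G_{r_{l-1}}}\Big)^t\frac{r_l}{r_{l-1}}\cdot\frac{r_{l-1}+t}{r_l+t}=\frac{\mathbb EW_{r_l}^t}{\mathbb EW_{r_{l-1}}^t}.$$
Thus each $\phi_l^*$ has mean one. The bounded variable $\prod_{i\le l}\phi_i^*(U_i)$ has the moments of $W_{r_l}$, hence its law.

Each $\phi_l^*$ is continuous and nondecreasing. Replace it, on each dyadic interval of length $2^{-b}$, by its value at the right endpoint. Then divide by the mean and extend periodically to obtain $\phi_l$. The means are at least one, and for large $b$ their product is at most $1+\epsilon$. Then $\prod_{i\le l}\phi_i\ge(1+\epsilon)^{-1}\prod_{i\le l}\phi_i^*$, which gives the claim. □

**Proof of Lemma 3** The $Y_R$ are independent Gaussian variables of variance at most $1/(t\mu(R))$, which gives the first claim. The vector $(\sqrt{\mu(Q')}\,\hat m_{Q'})_{Q'}$ therefore has independent Gaussian coordinates of variance at most $1/t$. The statistic $\hat D_Q$ is the norm of its projection orthogonal to $(\sqrt{\mu(Q')})_{Q'}$. So $t|\hat D_Q-D_Q|^2$ is stochastically smaller than a $\chi^2_K$ variable. We conclude by Markov's inequality, since $\mathbb E\exp\big(\chi_K^2/(2+2\epsilon)\big)=(1+1/\epsilon)^{K/2}$. □

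## B Reliability of the marks

**Proof of Proposition 1** The value of $C_k$ may change from line to line. By Lemma 3, the probability that $Q$ is not flagged obeys the bound in (a). If $D_Q\le\epsilon\tau_j$, the same lemma gives
$$\mathbb P(Q\text{ is flagged})\le C_ke^{-(1+\epsilon)\tau_j^2/2}.\tag{4}$$
This settles the batch case. In the online case, write $\tau=\tau_j$ and imagine all potential rescans drawn in advance, independently.

**Step 1. Missed cells.** We may assume $u=D_Q-(1+2\epsilon)\tau\ge0$. For large $n$ we then have $D_Q-\tau\ge u+1$. An unmarked cell either is not flagged or gives $\hat D_Q<\tau$ in some rescan. The latter has probability at most $\sum_{i\ge1}C_ke^{-2^i(u^2+1)/4}\le C_ke^{-u^2/4}$. This proves (a).

**Step 2. False marks.** Let $i_Q$ be the number of rescans that $Q$ would receive with no budget limit. Their total intensity is $V_Q=2^{i_Q+1}-2$. These variables are independent over the cells of one level.

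By (4), $\mathbb P(i_Q\ge1)\le C_k(\log n)^{-1-\epsilon}$. For $i\ge2$, the event $i_Q\ge i$ also requires $\hat D_Q\ge\tau$ in rescan $i-1$. This is independent of flagging, and has probability at most $C_ke^{-2^{i-1}\tau^2/8}\le C_ke^{-2^{i+2}}$ for large $n$. Therefore
$$\mathbb Ee^{V_Q}\le1+C_k(\log n)^{-1-\epsilon}.$$

There are $O(2^{jd})$ cells at level $j$, and the rescans of $Q$ cost $O(n2^{-jd}V_Q)$ queries. Exceeding the budget thus requires $\sum_QV_Q\ge c\,2^{jd}/\log n$ for some $c>0$. By Markov's inequality, this has probability at most
$$\exp\Big(\frac{C_k2^{jd}}{(\log n)^{1+\epsilon}}-\frac{c\,2^{jd}}{\log n}\Big).$$
Since $2^{-d}n^{1-\kappa}\le2^{jd}\le n$, for large $n$ this is at most $1/n\le2^{-(j-j_-)d}$. □

## C Upper bound

Let $\mathcal C_\epsilon=\{(\alpha,L):\alpha\le1,\ 3\epsilon\le\rho\le\kappa-\epsilon,\ \epsilon\le L\le1/\epsilon\}$.

**Proposition 2** *There is $k=k(\epsilon)$ such that, for large $n$, RCA makes at most $(1+3\epsilon)n$ queries, has loss at most $n^{-\kappa+\epsilon}$ on $f=0$, and satisfies $\Gamma_n\le e^{10\epsilon}G_\rho^{-\rho}$ on $\mathcal C_\epsilon$. With $w\equiv1$, the same holds with $G_\rho$ replaced by $1$.*

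**Proof** The function $w$ is bounded and has mean one on every cell of level $\Delta\to\infty$. Also, $\sigma$ is uniformly continuous, the volume of $\mathcal X^+\setminus\mathcal X$ tends to zero, and there are $O(n^{1-\epsilon})$ atoms. The two full scans therefore cost $(1+\epsilon+o(1))n$ queries, uniformly in the seed. The rescans cost at most $\epsilon n$.

Fix $(\alpha,L)\in\mathcal C_\epsilon$, $f\in\mathcal H(\alpha,L)$ and $x\in\mathcal X$. All estimates below are uniform in these choices. Constants written $C$, or hidden in $\asymp$, may depend on $\epsilon$ but *not on $k$*. The terms $o(\cdot)$ refer to $n\to\infty$ with $\epsilon$ and $k$ fixed.

Let $\psi^2=\Psi_n$ and $\tau^2=2\lambda_n$, so that $nc_{\alpha,L}\psi^{2/\rho}=\tau^2$. Let $j^*$ be the least integer with $L(\sqrt d\,2^{-j^*})^\alpha\le\psi$. Then $2^{-j^*}\asymp(\lambda_n/n)^{1/(2\alpha+d)}$, so for large $n$,
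$$j_n(\rho)-O(\log\log n)\le j^*\le j_n(\rho).\tag{5}$$
In particular, $\tau_j\sim\tau$ when $j-j^*$ is bounded. Every cell $Q$ of level $j$ satisfies
$$\operatorname{osc}_Qf\le\psi\,2^{(j^*-j)\alpha},\qquad\mu(Q)\asymp(\tau/\psi)^2\,2^{(j^*-j)d}.\tag{6}$$

Write $Q_j=Q_j(x)$, $m_j=m_{Q_j}$ and $D_j=D_{Q_j}$, and let $\mathbf 1_j$ indicate that $Q_j$ is unmarked. Each $m_Q$ is a convex combination of values of $f$ on $Q$. By Jensen's inequality,
$$\mu(Q_i)\,(m_i-m_j)^2\le D_j^2\qquad\text{for }j\le i\le j+2k.\tag{7}$$
Finally, set $j_0=j^*-k$ and $\eta=\psi2^{-k\alpha}$.

**Step 1. Variance.** Given everything except the last scan, $\hat f_n(x)$ has mean $m_{\hat\jmath+\ell}$ and variance at most $C\sqrt{\log\log n}\;2^{\hat\jmath d}/n$. By (6), every cell of level $j\ge j^*$ has $D_Q\le C\tau2^{(j^*-j)d/2}$. Since $\tau_j$ is nondecreasing, this is at most $\epsilon\tau_j$ once $j\ge j^*+C$. Proposition 1(b) then gives $\mathbb E2^{\hat\jmath d}\le C2^{j^*d}+C_k2^{j_-d}\log n$. The expected conditional variance is thus at most
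$$C\sqrt{\log\log n}\,\big(\psi^2/\tau^2+C_kn^{-\kappa}\log n\big)=o(\psi^2).$$
For $f=0$ there is no bias and Proposition 1(b) applies at every level. The loss is then $O(n^{-\kappa}\log^2n)$.

**Step 2. Coarse levels.** Let $\|\cdot\|_2$ denote the $L^2(\mathbb P)$ norm. By Proposition 1(a), $\|D_j\mathbf 1_j\|_2\le(1+2\epsilon)\tau_j+C_k\le2\tau$ for $j_-\le j\le j^*$. By (6) and (7), the sum
$$\Sigma=\sum_{j_-\le j<j_0}|m_{j+1}-m_j|\,\mathbf 1_j$$
satisfies $\|\Sigma\|_2\le C\psi\sum_{j<j_0}2^{(j-j^*)d/2}\le C\psi2^{-k/2}$.

**Step 3. Reduction at the critical level.** Let $a=|f(x)-m_{j_0}|$ and $D=D_{j_0}$. Both are functions of $(S,\Delta)$. Comparing with $m_{j^*}$ through (6) and (7) gives $a\le\psi+C\psi D/\tau$.

Let $\xi_0=\{D\le(1+3\epsilon)\tau\}$. Outside $\xi_0$ we have $D-(1+2\epsilon)\tau_{j_0}\ge\epsilon D/4$ for large $n$. As $\tau\to\infty$, Proposition 1(a) yields $\mathbb E[a^2\mathbf 1_{j_0};\xi_0^c]=o(\psi^2)$.

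On $\xi_0$ we have $a\le C\psi$, so the cone $g_a$ has radius at most $C_12^{-j^*}$, with $C_1$ independent of $k$. Define two further events.

- $\xi_1$: the ball of radius $C_12^{-j^*}$ around $x$ lies in $Q_{j_0}$. Since $S$ is uniform, $\mathbb P(\xi_1^c)\le C2^{-k}$.
- $\xi_2$: there is $l$ with $J_l+b\le j_0$ and $j_0+2k\le J_{l+1}$. This depends on $\Delta$ only. For large $n$ it fails only if some $J_l$ lies in $(j_0-b,\,j_0+2k)$, so $\mathbb P(\xi_2^c)=o(1)$.

With $a'=(a-\eta)_+$ and $\xi=\xi_0\cap\xi_1\cap\xi_2$, we obtain
$$\|a\mathbf 1_{j_0}\|_2\le\mathbb E[a'^2;\xi]^{1/2}+\eta+C\psi2^{-k/2}+o(\psi).\tag{8}$$

**Step 4. The gain from the cascade.** On $\xi_2$, relation (5) and $\Delta=o(\log n)$ give $\rho<r_l\le\rho+2\epsilon$. Moreover, each of the $K$ sub-cells $Q'$ of $Q_{j_0}$ has $\mu(Q')=nW\operatorname{vol}(Q')$, where
$$W=\prod_{i\le l}\phi_i\big(2^{J_i}(x_1-S_1)\big).$$
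Indeed, the factors $i\le l$ are constant on $Q_{j_0}$, and the product of the others has mean one on $Q'$.

For $y\in Q'$, the Hölder condition and (6) give $|m_{Q'}-m_{j_0}|\ge g_{a'}(y-x)$. On $\xi$ this cone is supported in $Q_{j_0}$, so (1) yields
$$(1+3\epsilon)^2\tau^2\ge D^2\ge nWc_{\alpha,L}\,a'^{\,2/\rho}=\tau^2\,W\,(a'/\psi)^{2/\rho}.\tag{9}$$

Now fix $\Delta$ such that $\xi_2$ holds. The variable $W$ depends only on the first $j_0$ binary digits of $x-S$ modulo one. The variable $a'$ depends only on the later digits, since these determine $Q_{j_0}$, its atoms and the ratios $\mu(R)/\mu(Q_{j_0})$. Hence *$W$ and $a'$ are independent*.

By Lemma 2 and $r_l>\rho$, we have $\mathbb P(W\le s\mid\Delta)\le((1+\epsilon)s/G_{r_l})^\rho$ for all $s$. Condition on $a'>0$ and apply this to (9), with $s=(1+3\epsilon)^2(\psi/a')^{2/\rho}$. The factor $a'^2$ cancels:
$$\mathbb E[a'^2;\xi\mid\Delta]\le\psi^2\Big(\frac{(1+\epsilon)(1+3\epsilon)^2}{G_{r_l}}\Big)^\rho\le e^{9\epsilon}G_\rho^{-\rho}\psi^2.\tag{10}$$
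Here we used $(G_\rho/G_{r_l})^\rho\le(r_l/\rho)^\rho\le e^{2\epsilon}$. If instead $w\equiv1$, then (9) holds with $W=1$ and directly gives $\mathbb E[a'^2;\xi]\le e^{9\epsilon}\psi^2$.

**Step 5. Combining the steps.** Let $i=\hat\jmath(x)+\ell$. There are three cases.

- If $i\le j_0$, then $Q_i,\dots,Q_{j_0}$ are unmarked, so $|f(x)-m_i|\le a\mathbf 1_{j_0}+\Sigma$.
- If $i\ge j_0+2k$, then $|f(x)-m_i|\le\eta$.
- The remaining case has probability at most $2k/\ell_n=o(1)$, because $\ell$ is independent of $\hat\jmath$. In this case $|f(x)-m_i|\le2^k\psi$.

By Step 2, (8) and (10),
$$\|f(x)-m_i\|_2\le\psi\Big(e^{9\epsilon/2}G_\rho^{-\rho/2}+2\cdot2^{-k\alpha}+C2^{-k/2}+o(1)\Big).$$
On $\mathcal C_\epsilon$, the exponent $\alpha$ is bounded below and $G_\rho^{-\rho}\ge1/2$. Taking $k$ large, then $n$ large, and adding Step 1 concludes the proof. □

## D Lower bound

Cells are again the unshifted dyadic cubes of $\mathcal X$, and $\mathbb P_0$ is the law under $f=0$. The next result says that a small loss forces under-sampled cells to be rare.

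**Proposition 3** *Let $I=[\underline\alpha,\overline\alpha]\subset\Theta_\kappa$, with corresponding exponents $\underline\rho<\overline\rho$. Suppose that a $\kappa$-adaptive batch or online strategy satisfies $\sup_{\alpha\in I}\Gamma_n(\alpha,L)\le A$ along a sequence of budgets. Then there are levels $i_n\in[j_n(\overline\rho),j_n(\underline\rho)]$ such that, along this sequence and for every $s>0$,*
$$\limsup_n\mathbb P_0(M_{i_n}\le s)\le F(s)\stackrel{\rm def}=\min\big\{1,\ A\max(s^{\underline\rho},s^{\overline\rho})\big\}.$$

**Proof** We first find many scales on which the allocation hardly changes, and then hide cones at these scales.

**Step 1. A quiet range of levels.** Given the query points, $(M_j)_j$ is a nonnegative martingale with $M_0=1$. Cut $[j_n(\overline\rho),j_n(\underline\rho)]$ into $\nu=\lfloor\log\log n\rfloor$ consecutive ranges, each of length at least $c\log n/\log\log n$. Apply the identity
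$$\frac1{1+y}-\frac1{1+x}+\frac{y-x}{(1+x)^2}=\frac{(y-x)^2}{(1+x)^2(1+y)}$$
to the values of the martingale at the endpoints of each range. In expectation the linear term vanishes, and the left sides telescope to at most $1$. So for some range $[i,i']$, the right side has expectation at most $1/\nu$. By Cauchy–Schwarz,
$$\mathbb E_0\frac{|M_{i'}-M_i|}{1+M_i}\le\sqrt{2/\nu}\to0.\tag{11}$$
We take $i_n=i$.

**Step 2. From one cell to all balls.** Fix $s<s_1<s_2$, and let $h_+=2^{-i}/\log n$ and $h_-=\sqrt d\,2^{-i'}$. For $z\in\mathcal X$, let $\chi_t(z)$ be the indicator that
$$\sum_{t'\le t}\frac{\mathbb I\{\|X_{t'}-z\|\le h\}}{\sigma^2(X_{t'})}\le s_1n\,\omega_d(h+h_-)^d\qquad\text{for all }0\le h\le h_+.\tag{12}$$
Let $\Omega_z=\{\chi_n(z)=1\}$. We claim that
$$\mathbb P_0(M_i\le s)\le\int_{\mathcal X}\mathbb P_0(\Omega_z)\,\sigma^2(z)\,dz+o(1).\tag{13}$$

View $u=|M_{i'}-M_i|\,\mathbb I\{M_i\le s\}$ as a function of $z$, extended by zero. Let $u^*(z)$ be the supremum of its averages over balls centered at $z$. The Hardy–Littlewood inequality (Stein [1970], Chapter I) states that $\operatorname{vol}\{u^*>y\}\le C_d\,y^{-1}\int u$. Since $\sigma$ is bounded above and below, (11) implies that $u^*(Z)\to0$ in probability. With probability $1-o(1)$, the ball of radius $2h_+$ around $Z$ also lies in the level-$i$ cell of $Z$.

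Suppose that this inclusion holds and $M_i\le s$. The cells of level $i'$ meeting $B(Z,h)$ lie in $B(Z,h+h_-)$, where $M_{i'}\le s+u$. So $B(Z,h)$ contains at most $n\int_{B(Z,h+h_-)}(s+u)\sigma^2$ samples. By uniform continuity of $\sigma$, the left side of (12) at $z=Z$ is at most
$$(1+o(1))\,(s+u^*(Z))\,n\,\omega_d(h+h_-)^d.$$
This proves (13).

**Step 3. The alternatives.** For $\alpha\in I$, take the cone (1) with $a^2=s_2^{-\rho}\Psi_n(\alpha,L)$. Its translates belong to $\mathcal H(\alpha,L)$, and $n\int g_a^2=2\lambda_n/s_2$. Its radius $h$ is continuous in $\alpha$ and satisfies
$$na^2h^d\asymp\lambda_n,\qquad\log_2(1/h)=j_n(\rho)+O(\log\log n).$$

Let $N=1$ in the batch case and $N=\lfloor\log n/(\log\log n)^3\rfloor$ in the online case. We can choose $\alpha_1,\dots,\alpha_N\in I$ so that the numbers $\log_2(1/h_p)$ are increasing and evenly spread over the middle third of $[i,i']$. Write $g^{(p)}$, $a_p$ and $\rho_p$ for the corresponding cones, heights and exponents. Then $h_-=o(h_p)$ and $h_p\le h_+$, and $h_{p'}\le h_p/\log n$ for $p'>p$.

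Fix $z\in\mathcal X$. All the following estimates are uniform in $z$. Define
$$v_{p,t}=\chi_t(z)\frac{g^{(p)}(X_t-z)}{\sigma(X_t)},\qquad\Lambda_p=\exp\sum_{t\le n}\Big(v_{p,t}\frac{Y_t}{\sigma(X_t)}-\frac{v_{p,t}^2}2\Big).$$
Since $\chi_t(z)$ is known before $Y_t$ is drawn, $\Lambda_p$ is the density, with respect to $\mathbb P_0$, of the law under which $Y_t$ has conditional mean $\sigma(X_t)v_{p,t}$. On $\Omega_z$ it equals the density of $\mathbb P_p$, the law under $f=g^{(p)}(\cdot-z)$.

As $\chi_t(z)$ is nonincreasing in $t$, the points with $\chi_t(z)=1$ always satisfy (12). Fix $s_1/s_2<\theta<\theta'<1$. The superlevel sets of $(g^{(p)})^2$ are balls, and integrating (12) over them gives, for large $n$,
$$\sum_tv_{p,t}^2\le(1+o(1))\,s_1n\int(g^{(p)})^2\le2\theta\lambda_n.\tag{14}$$
In the online case, (12) also gives, for $p'>p$,
$$\sum_tv_{p,t}v_{p',t}\le Ca_pa_{p'}\,nh_{p'}^d\le C\lambda_n(h_{p'}/h_p)^{d/2}=o(1).\tag{15}$$
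Both bounds hold on every trajectory.

Under the law with density $\Lambda_p$, (14) shows that $\log\Lambda_p$ is a centered martingale sum of variance at most $2\theta\lambda_n$, plus a term at most $\theta\lambda_n$. By Chebyshev's inequality, the truncation $\Lambda_p'=\Lambda_p\,\mathbb I\{\Lambda_p\le e^{\theta'\lambda_n}\}$ satisfies
$$\mathbb E_0\Lambda_p'=1-O(1/\lambda_n).\tag{16}$$

**Step 4. The cones are missed.** Let $\delta=\min_pa_p/\log n$ and $\mathcal B=\{|\hat f_n(z)|>\delta\}$. By $\kappa$-adaptivity, $\mathbb P_0(\mathcal B)\le n^{\max_p\rho_p-\kappa+o(1)}\to0$. We claim that
$$\frac1N\sum_{p\le N}\mathbb P_p(\mathcal B^c)\ge\mathbb P_0(\Omega_z)-o(1).\tag{17}$$

*Batch case.* The event $\Omega_z$ depends on the seed only, so $\mathbb P_1(\Omega_z)=\mathbb P_0(\Omega_z)$. By (16),
$$\mathbb P_1(\Omega_z\cap\mathcal B)\le o(1)+e^{\theta'\lambda_n}\mathbb P_0(\mathcal B)\le o(1)+n^{-(1-\theta')(\kappa-\rho_1)+o(1)}=o(1).$$

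*Online case.* For $p\ne p'$, the product $\Lambda_p\Lambda_{p'}$ is $\exp(\sum_tv_{p,t}v_{p',t})$ times the density associated with the drift $v_{p,t}+v_{p',t}$. By (15), its expectation is at most $1+o(1)$. Moreover, $\mathbb E_0\Lambda_p'^2\le(\log n)^{\theta'}=o(N)$. Together with (16), this shows that $\bar\Lambda=\frac1N\sum_p\Lambda_p'$ tends to $1$ in $L^2(\mathbb P_0)$. The left side of (17) is at least $\mathbb E_0[\bar\Lambda;\Omega_z\setminus\mathcal B]=\mathbb P_0(\Omega_z)-o(1)$.

**Step 5. Conclusion.** Under $\mathbb P_p$, the error at $z$ is at least $a_p-\delta$ on $\mathcal B^c$. Thus
$$\mathbb P_p(\mathcal B^c)\le\frac{A\,\Psi_n(\alpha_p,L)}{(a_p-\delta)^2}=(1+o(1))\,A\,s_2^{\rho_p}.$$
Combine this with (13) and (17), and let $s_2\downarrow s$. □

## E Performance analysis

**Proof of Theorem 1**

**Step 1. Upper bounds.** Run RCA with nominal budget $n'=\lfloor n/(1+3\epsilon)\rfloor$ and $k=k(\epsilon)$, and spend any unused queries at a fixed point. For large $n$ we have $\Psi_{n'}\le e^{4\epsilon}\Psi_n$ on $\mathcal C_\epsilon$. Let $\epsilon=\epsilon_n$ decrease to zero so slowly that this inequality and Proposition 2 apply for all large $n$. Every compact $\mathcal C$ eventually lies in $\mathcal C_{\epsilon_n}$, which proves (i).

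The same argument gives the upper bound in (iii), once we check that the strategy with $w\equiv1$ is proportional. For fixed $r$, every cell of level $j_n(r)$ is filled by atoms up to a vanishing fraction of its volume. The first scan alone therefore gives $M_{j_n(r)}\ge1-o(1)$. Since the mean is one, $M_{j_n(r)}\to1$ in probability.

**Step 2. General lower bound.** Suppose that $\sup_{\alpha\in I}G_\rho^{\,\rho}\Gamma_n(\alpha,L)\le\beta$ along a sequence, with $0<\beta<1$. Apply Proposition 3 to a compact subinterval $I'$, with $A=\beta\max_{I'}G_\rho^{-\rho}$. Since $\mathbb E_0M_{i_n}=1$, Fatou's lemma gives $\int_0^\infty(1-F)\le1$. As $I'$ shrinks to a point, this integral tends to $\beta^{-1/\rho}>1$ by (3). This contradiction proves (ii).

**Step 3. Proportional and deterministic allocations.** For a proportional strategy, $M_{j_n(\underline\rho)}$ is nonnegative, has mean one and tends to $1$ in probability, hence in $L^1$. By the martingale property, so does $M_{i_n}$. In Proposition 3 we must then have $F(s)=1$ for all $s>1$, that is, $A\ge1$.

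For deterministic query points, fix $(\alpha,L)$ and take the cone $g$ of Appendix D with $s_2>1$. The average of $\sum_tg(X_t-z)^2/\sigma^2(X_t)$, over $z$ with density $\sigma^2$, is at most $(1+o(1))\,n\int g^2$. So for some $z$, this sum is at most $2\theta\lambda_n$ with a fixed $\theta<1$. The batch argument of Appendix D applies at this $z$, with $\chi_t\equiv1$ and $\Omega_z$ the whole space. It gives $\liminf_n\Gamma_n\ge s_2^{-\rho}$, and we let $s_2\downarrow1$. □

**Proof of Theorem 2** Fix $\alpha$ in the interior of $I$, and let $I'\subset I$ be a compact interval with endpoint $\alpha$. Proposition 3 applies to $I'$ for all large $n$, with $A=(1+|I'|)\max_{I'}G_\rho^{-\rho}$. For $y>0$ and any nonnegative $M$ of mean one,
$$\mathbb E(y-M)_+=\int_0^y\mathbb P(M\le s)\,ds=y-1+\int_y^\infty\mathbb P(M>s)\,ds.$$
By Fatou's lemma,
$$y-1+\int_y^\infty(1-F)\le\liminf_n\mathbb E_0(y-M_{i_n})_+\le\limsup_n\mathbb E_0(y-M_{i_n})_+\le\int_0^yF.$$
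As $I'$ shrinks to $\alpha$, the function $F$ tends to the distribution function of $W_\rho$, and both outer terms tend to $\mathbb E(y-W_\rho)_+$.

Taking $I'$ to the right of $\alpha$ gives $i_n\le j_n(\rho)$, and taking it to the left gives $i_n\ge j_n(\rho)$. By Jensen's inequality, $\mathbb E_0(y-M_j)_+$ is nondecreasing in $j$. Therefore
$$\mathbb E_0\big(y-M_{j_n(\rho)}\big)_+\longrightarrow\mathbb E(y-W_\rho)_+\qquad\text{for every }y>0.$$
These are convex functions of $y$ with a differentiable limit, so their right derivatives converge. The right derivatives are the distribution functions of $M_{j_n(\rho)}$ and $W_\rho$, which proves the convergence in law. □
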